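\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Counting and escorting: the entropy measures of passive, unfrozen systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Measure of complexity, passivity, Tsallis entropy, escort probabilities}

\begin{abstract}
We ask which entropy measures can govern a physical equilibrium. The systems considered consist of many cells with a continuous band of energy levels, coupled by arbitrary permutation-symmetric interactions and by continuous long-range interactions. Any state is allowed in which the rearrangements of a microstate have probabilities that are a non-increasing function of energy. If the occupation of the levels converges to a deterministic density, then either the cells are \textit{frozen} at their mean occupation, or the density is that of a gas of independent cells. Hence an entropy of trace form, with an analytic generator of positive second derivative, governs an unfrozen system if and only if the generator is, up to scale, the Cram\'er transform of a measure on the half-line. In the two-parameter family of deformed logarithms only the \textit{Tsallis entropies} with $0<q\leq1$ remain. For all generators which pass the test, complexity is the exponent of a covering game. In every dilute system of our class with Tsallis statistics, the \textit{escort distribution} is the distribution of the occupied cells. The restriction on the density also holds for finite-dimensional quantum Gibbs states with symmetric interactions, at temperatures bounded away from zero.
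\end{abstract}
\maketitle

\section{Entropy via occupation}

Tops\o e's game-theoretical approach \cite{Top04,Top06} was developed with a question in view which it left open: \textit{which entropy measures can govern the equilibrium of a physical system, and what is observed when one measures the accompanying complexity and escort distribution?} We answer this for a class of systems in which neither independence nor extensivity nor a particular ensemble is assumed.

First the entropy measures. A \textit{generator} is here a continuous function $f$ on $[0,\infty)$ which is real analytic with $f''>0$ on $(0,\infty)$ and satisfies $f(0)=f(1)=0$, $f'(1)=1$. For distributions $P=(p_i)$ and $Q=(q_i)$ over an alphabet it defines \textit{entropy}, \textit{divergence} and \textit{complexity} by
\begin{equation}\label{triple}
S(P)=-\sum_i f(p_i),\qquad D(P\Vert Q)=\sum_i q_if\Big(\frac{p_i}{q_i}\Big),\qquad \Phi(P\Vert Q)=S(P)+D(P\Vert Q).
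\end{equation}
Nature chooses $P$, and the physicist chooses $Q$ and pays $\Phi(P\Vert Q)$. His best reply is $Q=P$. The main examples in \cite{Top04,Top06} are
\begin{equation}\label{family}
f_{\alpha,\beta}(x)=x\,\frac{x^\beta-x^\alpha}{\beta-\alpha},\qquad -1<\alpha\leq0\leq\beta,
\end{equation}
with $f_{0,0}(x)=x\ln x$. The case $\beta=-\alpha>0$ is Kaniadakis entropy \cite{Kan}. The case $\alpha\beta=0$ is Tsallis entropy \cite{Tsa} of order $q=1+\alpha+\beta$, with generator $f_q(x)=(x^q-x)/(q-1)$. By \cite{Top06}, complexity \textit{factorizes} as $\sum_i\xi(p_i)\zeta(q_i)$ precisely for the generators $f_q$, and the \textit{escort function} is then $\xi(p)=p^q$.

Next the systems. Fix a probability measure $\lambda$ on $[0,1]$ which is equivalent to Lebesgue measure. A conserved quantity of total amount $1$ is spread over $n$ \textit{cells}, so a microstate is a probability vector $x=(x_1,\dots,x_n)$. We write $x^{jk}$ for $x$ with the contents of cells $j$ and $k$ exchanged. A \textit{system} consists, for each $n$, of a random microstate $x$, a real measurable \textit{energy function} $U$, and \textit{levels} $\e_1,\dots,\e_n\in[0,1]$. The empirical distribution $\lambda_n$ of the levels must converge to $\lambda$, and the following three conditions must hold.
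\begin{itemize}
\item[(P)] \textit{Passivity.} The law of $x$ has a density with respect to some $\sigma$-finite permutation-invariant measure. On the set of rearrangements of any microstate, this density is a non-increasing function of $U$.
\item[(E)] \textit{Effective levels.} There is $\eta=\eta_n(x)$, tending to $0$ in probability, such that for all $j,k$,
\[
\big|U(x^{jk})-U(x)-(x_j-x_k)(\e_k-\e_j)\big|\leq\eta\,(x_j+x_k).
\]
\item[(L)] \textit{Law of large numbers.} The measure $M_n=\sum_jx_j\delta_{\e_j}$ converges weakly, in probability, to $g\lambda$ for a deterministic density $g$.
\end{itemize}
We call $g$ the \textit{occupation law}. Laws which agree almost everywhere are identified.

Condition (P) is a version, for permutations of cells only, of the passivity of Pusz and Woronowicz \cite{PW} and Lenard \cite{Len}. It holds for every density $\varphi(W(x)+BU(x))$ with $\varphi$ non-increasing, $B>0$ and $W$ symmetric. This covers Gibbs states, uniform distributions below an energy threshold and Tsallis ensembles. The interaction $W$, the function $\varphi$, the number $B$ and the reference measure may depend on $n$ in any way.

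Condition (E) is trivial for $U=\sum_j\e_jx_j$, but it also admits long-range interactions which are not symmetric. Let the cells sit at points $r_j$ of a compact metric space and let
\[
U(x)=\sum_jV(r_j)x_j+\tfrac12\sum_{j,k}K(r_j,r_k)x_jx_k
\]
with $V$ and $K$ continuous and $K(r,r')=K(r',r)$. If $\sum_jx_j\delta_{r_j}$ converges in probability to a measure $\nu$ and $\max_jx_j\to0$, then (E) holds for the self-consistent levels $\e_j=V(r_j)+\int K(r_j,\cdot)\,d\nu$.

A system is \textit{frozen} if $\frac1n\sum_j\delta_{(nx_j,\e_j)}$ converges in probability to the distribution of $(g(\e),\e)$ under $\lambda$. The content of a typical cell then has no fluctuations on the scale of its mean. This happens in classical ground states, and also when each cell contains very many independent particles. Finally, a density $g$ is \textit{ideal} if
\begin{equation}\label{ideal}
g(\e)=-\frac{\Lambda'(\e)}{a\Lambda(\e)},\qquad\Lambda(\e)=\int e^{-\e w}\rho(dw),
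\end{equation}
for some $a>0$ and some positive measure $\rho$ on $[0,\infty)$ with $0<\Lambda(\e)<\infty$ for all $\e>0$. Up to the factor $a$, this is the mean content of an independent cell in which the content $w$ has weight $\rho(dw)$. The laws of Boltzmann, Bose and Fermi are examples.

The main result, Theorem \ref{main}, is that the occupation laws of unfrozen systems are exactly the ideal ones.

The form \eqref{ideal} is that of Lynden-Bell's equilibria \cite{LB}. Related equilibria have been derived by large deviations from a fixed distribution of cell contents \cite{MR,BET}, and their connection with entropies defined by Legendre transformation is well known, cf.\ \cite{Bou}, and \cite{GG} in statistics. Chavanis \cite{Cha} linked them to the superstatistics of Beck and Cohen \cite{BC} and observed that Lynden-Bell's formula never produces Tsallis entropy with $q>1$. Its ground states and its dilute limit are studied in \cite{ENS}. The new point in Theorem \ref{main} is that the form is \textit{necessary} under (P), (E) and (L) alone, unless the system is frozen. We assume no entropy principle, no large deviation principle, no temperature and no control on the sizes of the cell contents. Other routes to Tsallis entropy go through an interaction between truth and belief \cite{Top08}, the growth of phase space \cite{HT} or deformed binomial distributions \cite{SS}.

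Two classical facts will be used \cite{Wid}. By \textit{Bernstein's theorem}, a function on $(0,\infty)$ is the Laplace transform of a positive measure on $[0,\infty)$ if and only if it is completely monotone. By \textit{Landau's theorem}, a finite abscissa of convergence of such a transform is a singular point of it.

\section{Exchange}\label{exchange}

Consider a system with occupation law $g$. We shall see that $g$ is ideal unless the system is frozen. As in Boltzmann's treatment of collisions, the exchange of two cell contents leads to a functional equation, and the temperature appears in its solution.

The constant law is ideal (take $\rho=\delta_1$), so assume that $g$ is not constant. Since $g\lambda$ has no atoms, (L) gives $\max_jx_j\to0$ in probability.

\medskip\noindent\textit{Monotonicity.} Let $I$ and $I'$ be intervals, with $I'$ to the right of $I$ at distance $d>0$, and let $\e_j\in I'$, $\e_k\in I$. By (P),
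\[
\E\big[(x_j-x_k)_+\,;\,U(x^{jk})\leq U(x)\big]\leq\E(x_k-x_j)_+ .
\]
If $U(x^{jk})>U(x)$, then (E) gives $(x_j-x_k)_+\leq\min(1,\eta/d)(x_j+x_k)$. Sum over $j$ and $k$ and divide by $n$ to get
\[
\E\big[M_n(I')\lambda_n(I)-M_n(I)\lambda_n(I')\big]\leq2\,\E\min(1,\eta/d)\to0 .
\]
So the $\lambda$-average of $g$ over $I'$ is at most that over $I$. By differentiation of measures, $g$ may be taken non-increasing.

\medskip\noindent\textit{Slack.} Write $x_j=y_{\pi(j)}$, where $y$ is the decreasing rearrangement of $x$ and $\pi$ is chosen uniformly among the permutations which fit. Given $y$, the probability of $\pi$ is a non-increasing function of $U$. It is therefore a mixture of uniform distributions on sets $\{U<u\}$. We may thus introduce a random threshold $u$ such that, given $(y,u)$, the permutation $\pi$ is uniform on the set where the \textit{slack}
\[
s=u-U(x)
\]
is positive.

Given $(y,u)$, choose a label $\ell$ with probability $y_\ell$ and a label $\ell'$ uniformly, independently of each other and of $\pi$. Put $X=y_\ell$ and $X'=y_{\ell'}$, and let $\e,\e'$ be the levels of the cells $\pi^{-1}(\ell),\pi^{-1}(\ell')$. Given $(x,u)$, these two cells are independent, the first has distribution $x$ and the second is uniform.

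A tilde denotes the value of a quantity after the two labels have changed places. This leaves $X,X'$ unchanged, interchanges $\e$ and $\e'$, and gives
\begin{equation}\label{slack}
\big|\tilde s-s+(X-X')(\e'-\e)\big|\leq\eta\,(X+X').
\end{equation}
For fixed $(y,u,\ell,\ell')$ the exchange is an involution of the set of permutations. Hence, for every $F\geq0$,
\begin{equation}\label{balance0}
\E[F\,;\,\tilde s>0]=\E[\tilde F\,;\,\tilde s>0].
\end{equation}

\medskip\noindent\textit{Tightness of $X/(s+1/n)$.} Fix $0<d<1/2$ and $R>4/d$, and consider the events
\[
A_0=\{X>R^2(s+1/n)\},\qquad A_1=A_0\cap\{X'\leq R/n,\ \eta\leq1/R,\ \e'\leq\e-d\}.
\]
On $A_1$ we have $s<X/R^2$ and $X'<X/R$. So \eqref{slack} gives $|\tilde s/X-(\e-\e')|\leq4/R$, and in particular $\tilde s>0$. By \eqref{balance0},
\[
\Pr(A_1)\leq\Pr\big(|s/X-(\e'-\e)|\leq4/R\big).
\]
Given $(s,X,\e)$, the level $\e'$ has distribution $\lambda_n$. Thus $\limsup\Pr(A_1)\leq\Delta(R)$, where $\Delta(R)$ is the largest $\lambda$-measure of an interval of length $8/R$. On the other hand, since $\E X'=1/n$,
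\[
\Pr(A_1)\geq\Pr(A_0,\ \e\geq2d)\,\lambda_n([0,d])-1/R-\Pr(\eta>1/R).
\]
It follows that
\[
\limsup_{n\to\infty}\Pr(A_0)\leq(g\lambda)([0,2d])+\frac{\Delta(R)+1/R}{\lambda([0,d])}.
\]
Letting first $R\to\infty$ and then $d\to0$ proves tightness.

\medskip\noindent\textit{Choice of scale.} Given all the variables so far, let $b$ be exponentially distributed with rate $s+1/n$. Put
\[
z=bs,\qquad c=b/n,\qquad w=bX,\qquad v=bX',\qquad r=\frac{e^z}{z+c}.
\]
Then $z+c$ is standard exponential, so $z$ and $c$ are tight. So are $w=(z+c)X/(s+1/n)$ and $v=c\,nX'$. Given $(y,u,\ell,\ell',b)$, the probability of $\pi$ is proportional to $1/r$ on $\{z>0\}$. If $b$ is kept fixed during the exchange, we therefore have, for every $F\geq0$,
\begin{equation}\label{balance}
\E[Fr\,;\,\tilde z>0]=\E[\tilde Fr\,;\,\tilde z>0].
\end{equation}

Given $(x,u,b)$, the pairs $(w,\e)$ and $(v,\e')$ are independent with distributions
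\[
\Gamma_n=\sum_jx_j\delta_{(bx_j,\e_j)},\qquad L_n=\frac1n\sum_j\delta_{(bx_j,\e_j)}.
\]
These random measures are tight, because their means are. Every subsequence thus has a further subsequence along which $\Xi_n=(c,\Gamma_n,L_n,z,w,\e,v,\e')$ converges in distribution. Call the limit $\Xi=(c,\Gamma,L,z,w,\e,v,\e')$.

In the limit $z+c>0$ almost surely. Given $(c,\Gamma,L,z)$, the pairs $(w,\e)$ and $(v,\e')$ are independent with distributions $\Gamma$ and $L$. The second marginals of $\Gamma$ and $L$ are $g\lambda$ and $\lambda$. We can therefore write $\Gamma=\Gamma_\e(dw)\lambda(d\e)$ and $L=L_\e(dw)\lambda(d\e)$, where $\Gamma_\e$ has mass $g(\e)$ and $L_\e$ has mass $1$. The identity $wL_n=c\Gamma_n$ passes to the limit, so for almost all $\e$,
\begin{equation}\label{bias}
wL_\e(dw)=c\,\Gamma_\e(dw).
\end{equation}

The exchange alters $\Gamma_n$ and $L_n$ by $o(1)$ in total variation, in probability. By \eqref{slack}, the pair $(\Xi_n,\tilde\Xi_n)$ then converges to $(\Xi,\tilde\Xi)$. Here $\Xi\mapsto\tilde\Xi$ is the involution which interchanges $\e$ and $\e'$, replaces $z$ by
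\[
\tilde z=z-(w-v)(\e'-\e),
\]
and changes nothing else.

\medskip\noindent\textit{Two properties of the limit.} Use \eqref{balance} with $F=F_0(\Xi_n)\chi(z)\chi(\tilde z)$, where $F_0\geq0$ is bounded and continuous and $\chi\geq0$ is continuous with compact support in $(0,\infty)$. Both integrands are bounded continuous functions of $(\Xi_n,\tilde\Xi_n)$. Hence, in the limit,
\begin{equation}\label{inv}
\text{the measure }r\,d\!\Pr\text{ on }\{z>0,\ \tilde z>0\}\text{ is invariant under }\Xi\mapsto\tilde\Xi .
\end{equation}

The second property is
\begin{equation}\label{boundary}
\Pr(z=0,\ \tilde z>0)=0 .
\end{equation}
To see this, let $0<\delta<d<1$. For finite $n$, \eqref{balance} gives
\[
\Pr(z<\delta,\ d<\tilde z<1/d)=\E[r/\tilde r\,;\,0<\tilde z<\delta,\ d<z<1/d]\leq e^{1/d}\Pr(0\leq\tilde z\leq\delta,\ z\geq d).
\]
The first event is open and the last is closed, so the inequality between them survives in the limit. Letting $\delta\to0$, we see that it suffices to prove $\Pr(\tilde z=0,\ z>0)=0$.

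Fix $\Gamma$, $L$ and $z>0$. For each $(v,\e')$ the equation $(w-v)(\e'-\e)=z$ defines a hyperbola in the $(w,\e)$-plane. Hyperbolas belonging to different points $(v,\e')$ meet in at most two points. As $\Gamma$ has no atoms, only countably many of them have positive $\Gamma$-measure. As $L$ has no atoms, the corresponding points $(v,\e')$ form an $L$-null set. This proves \eqref{boundary}.

\medskip\noindent\textit{The functional equation.} Condition on $\omega=(c,\Gamma,L)$ and let $\tau$ be the conditional distribution of $z$. The involution fixes $\omega$, so \eqref{inv} and \eqref{boundary} hold conditionally for almost every $\omega$. Fix such an $\omega$. We call it \textit{frozen} if $c>0$ and almost every $L_\e$ is a point mass. By \eqref{bias}, this point mass sits at $cg(\e)$. We claim that if $\omega$ is not frozen, there is $\kappa>0$ such that
\begin{equation}\label{gibbs}
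\Gamma_{\e+h}(dw)\int e^{-\kappa hv}L_\e(dv)=e^{-\kappa hw}\,\Gamma_\e(dw)
\end{equation}
for almost all $(\e,h)$ with $0<\e<\e+h<1$.

Suppose first that $\tau(\{0\})>0$. Then $c>0$. By \eqref{boundary} and \eqref{bias}, the set $\{w>v,\ \e>\e'\}$ is null for $L\otimes L$. For each rational $t$, the set of $\e$ with $0<L_\e([0,t])<1$ must then be null, since otherwise $\{w>t\geq v,\ \e>\e'\}$ would have positive measure. So $\omega$ is frozen.

We may therefore assume that $\tau$ lives on $(0,\infty)$. Choose $\chi\geq0$, continuous with compact support in $(0,\infty)$, such that the continuous function
\[
G(t)=\int\chi(z-t)\,\frac{e^z}{z+c}\,\tau(dz),\qquad t\geq0,
\]
has $G(0)>0$. For $h=\e'-\e>0$ we have $z-wh=\tilde z-vh$. Apply \eqref{inv} to $\chi(z-t-wh)$ multiplied by an arbitrary non-negative function of $(w,v,\e,\e')$ supported by $\{\e<\e'\}$. Such a product vanishes unless $z>0$ and $\tilde z>0$. We obtain
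\begin{equation}\label{collision}
G(t+wh)\,\Gamma_\e(dw)L_{\e+h}(dv)=G(t+vh)\,\Gamma_{\e+h}(dw)L_\e(dv)
\end{equation}
for almost all $(\e,h)$ and all rational $t\geq0$.

Multiply \eqref{collision} by $G(wh)$, and multiply its case $t=0$ by $G(t+wh)$. The left sides then agree. So $G(t+vh)G(wh)=G(vh)G(t+wh)$ almost everywhere for $\Gamma_{\e+h}\otimes L_\e$. The case $t=0$ also shows that $G(wh)\Gamma_\e(dw)$ is absolutely continuous with respect to $\Gamma_{\e+h}$. Therefore
\begin{equation}\label{fe}
G(wh)\big[G(t+vh)G(wh)-G(vh)G(t+wh)\big]=0
\end{equation}
for $\Gamma_\e\otimes L_\e$-almost all $(w,v)$.

Suppose that $\Gamma_\e\otimes L_\e$ lives on the diagonal $w=v$ for almost all $\e$. If $c>0$, then $L_\e$ is a point mass where $g(\e)>0$, and $L_\e=\delta_0$ elsewhere by \eqref{bias}. So $\omega$ is frozen. If $c=0$, then $L_\e=\delta_0$ and $\Gamma_\e$ sits at $0$. Now \eqref{collision} makes $g$ constant, which we have excluded.

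In the remaining case Fubini's theorem provides numbers $w\neq v$ for which \eqref{fe} holds for almost all small $h>0$ and all rational $t\geq0$. By continuity it holds for all small $h$ and all $t\geq0$. Put $R_t(h)=G(t+h)/G(h)$ for small $h\geq0$, and $m=\min(v,w)/\max(v,w)<1$. Then $R_t(h)=R_t(mh)$ on an interval $[0,h_0]$ which does not depend on $t$. Iteration gives $R_t(h)=R_t(0)$, that is,
\[
G(t+h)G(0)=G(t)G(h),\qquad t\geq0,\quad0\leq h\leq h_0 .
\]
Hence $G(t)=G(0)e^{-\kappa t}$ with $\kappa$ real. Integrating \eqref{collision} over $v$ gives \eqref{gibbs}.

It remains to find the sign of $\kappa$. Where $g(\e)>0$, the right side of \eqref{gibbs} is a non-zero locally finite measure. So the integral on the left is finite, and
\begin{equation}\label{ratio}
g(\e+h)=\frac{\int e^{-\kappa hw}\,\Gamma_\e(dw)}{\int e^{-\kappa hw}L_\e(dw)} .
\end{equation}
If $\kappa\leq0$, this is at least $g(\e)$. For $c=0$ the reason is that $L_\e=\delta_0$. For $c>0$ it follows from \eqref{bias}, since the non-decreasing functions $w$ and $e^{-\kappa hw}$ are non-negatively correlated under $L_\e$. But $g$ is non-increasing and not constant. Thus $\kappa>0$, and the claim is proved. In particular \eqref{ratio} holds for almost all $(\e,h)$.

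\medskip\noindent\textit{The ideal form.} If some such $\omega$ is not frozen, we may absorb $\kappa$ into $w$ and $c$. Then \eqref{bias} and \eqref{ratio} show that $g$ has the following property.
\begin{itemize}
\item[(I)] There is $c\geq0$ such that, for arbitrarily small $\e_0>0$, one can find a probability measure $L^0$ and a finite measure $\Gamma^0$ on $[0,\infty)$ with $wL^0=c\Gamma^0$ and
\[
g(\e_0+h)=\frac{\int e^{-hw}\,\Gamma^0(dw)}{\int e^{-hw}L^0(dw)}\qquad\text{for almost all }h\in(0,1-\e_0).
\]
\end{itemize}

Every density with property (I) is ideal. Indeed, the right side is analytic for $h>0$, and the extensions of $g$ belonging to different $\e_0$ agree. So $g$ has a version which is analytic on $(0,\infty)$. Put
\begin{equation}\label{Lam}
\Lambda(\e)=\exp\Big(-a\int_1^\e g(t)\,dt\Big).
\end{equation}
If $c>0$, take $a=c$. On $(\e_0,\infty)$ the function $\Lambda$ is then a multiple of the denominator in (I), so it is completely monotone. If $c=0$, then $L^0=\delta_0$ and $g$ itself is completely monotone. Repeated differentiation of $-\Lambda'=ag\Lambda$ shows that $\Lambda$ is completely monotone too, for every $a>0$. In both cases Bernstein's theorem gives \eqref{ideal}.

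Suppose now that $g$ is not ideal. Then in every subsequential limit $\omega$ is almost surely frozen. Dividing the first coordinate of $L_n$ by $c$ gives $\frac1n\sum_j\delta_{(nx_j,\e_j)}$, and this operation is continuous where $c>0$. So the system is frozen.

\medskip\noindent\textit{Constructions.} Conversely, let $g$ be a non-constant ideal probability density, and take $U=\sum_j\e_jx_j$. For $d>0$ let $Y_1,\dots,Y_n$ be independent with distributions $e^{-(\e_j+d)w}\rho(dw)/\Lambda(\e_j+d)$. Put $x_j=Y_j/\sum_kY_k$, or $x_j=1/n$ if the sum vanishes.

The vector $Y$ has density $\exp(-U(x)\sum_kY_k)$ with respect to a finite permutation-invariant measure. Under that measure, the conditional distribution of $\sum_kY_k$ given $x$ can be taken the same for all rearrangements of $x$. Averaging over it gives (P).

By Chebyshev's inequality, $\frac1n\sum_jY_j\delta_{\e_j}$ converges to $ag(\cdot+d)\lambda$, and the empirical distribution of the pairs $(Y_j,\e_j)$ also converges to the limit of its mean. Now let $d=d_n\to0$ sufficiently slowly. Since $g(\cdot+d)$ increases to $g$, condition (L) holds. The empirical distribution of $(nx_j,\e_j)$ converges to that of $(Y/a,\e)$, where $\e$ has distribution $\lambda$ and
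\begin{equation}\label{local}
\E[e^{-tY}\mid\e]=\Lambda(\e+t)/\Lambda(\e).
\end{equation}
As $g$ is not constant, $\rho$ is not a point mass, and the system is not frozen. For $g=1$, use independent standard exponential variables $Y_j$ instead.

Finally, let $g$ be any non-increasing probability density. Approximate it in $L^1(\lambda)$, sufficiently slowly, by positive continuous non-increasing functions $g_n$, and take $x_j$ proportional to $g_n(\e_j)$. This microstate is the unique minimizer of $\sum_j\e_jx_j$ among its rearrangements. It defines a frozen system with law $g$.

The outcome of this section is the following.

\begin{theorem}\label{main}
A probability density with respect to $\lambda$ is the occupation law of an unfrozen system satisfying {\rm(P)}, {\rm(E)} and {\rm(L)} if and only if it is ideal. The occupation laws of frozen systems are exactly the non-increasing probability densities.
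\end{theorem}

\section{Counting}

We turn to the consequences for entropy. For a generator $f$ put
\[
\psi(\theta)=\sup_{x\geq0}\big(\theta x-f(x)\big),\qquad\theta<\theta_+=\lim_{x\to\infty}f'(x).
\]
The derivative $\psi'$ is the deformed exponential. It inverts $f'$ on $(f'(0+),\theta_+)$ and vanishes to the left of that interval. An \textit{$f$-law} is a probability density of the form
\begin{equation}\label{flaw}
g(\e)=\psi'\Big(\frac{\mu-\e}{T}\Big),\qquad0<\e\leq1,
\end{equation}
with $T>0$ and $\mu/T\leq\theta_+$. These are the predictions of $MaxEnt$: by convexity, $g$ maximizes $-\int f(g)\,d\lambda$ among the probability densities with the same mean level. Such laws exist. Since $\psi'(1)=1$, any $T$ with $1+1/T<\theta_+$ admits a normalizing value of $\mu/T$ in $[1,1+1/T]$.

By Theorem \ref{main} every $f$-law occurs in a frozen system, so frozen systems cannot distinguish between entropy measures. To describe what unfrozen systems allow, we call $f$ a \textit{counting generator} if
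\begin{equation}\label{counting}
e^{\gamma\psi(\theta)}=\int e^{\theta w}\rho(dw),\qquad\theta<\theta_+,
\end{equation}
for some $\gamma>0$ and some positive measure $\rho$ on $[0,\infty)$. Up to scale, $f$ is then the Cram\'er transform of $\rho$. As $\psi(-\infty)=0$, we have $\rho(\{0\})=1$. Also, \eqref{counting} makes $\psi$ strictly increasing, so $f'(0+)=-\infty$.

If $f$ is a counting generator, every $f$-law is ideal, with $\Lambda(\e)=\exp(\gamma\psi((\mu-\e)/T))$ and $a=\gamma/T$.

Conversely, suppose that one $f$-law $g$ is ideal. Formula \eqref{ideal} extends $g$ to a positive analytic function on $(0,\infty)$. The identity $f'(g(\e))=(\mu-\e)/T$ holds on $(0,1)$, hence for all $\e>0$. Therefore $f'(0+)=-\infty$, and $\psi$ is analytic on $(-\infty,\theta_+)$ because $f''>0$. Integration of \eqref{ideal} shows that $\Lambda(\e)$ is a multiple of $\exp(aT\psi((\mu-\e)/T))$. After a change of variable and of measure, this is \eqref{counting} with $\gamma=aT$, for $\theta<\mu/T$. By Landau's theorem the integral converges up to $\theta_+$, and the identity persists. A constant factor in \eqref{flaw} would not affect this argument.

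We now test the family \eqref{family}. There are three cases.

If $\beta=0$, then $f=f_q$ with $0<q\leq1$, and
\[
\psi(\theta)=\Big(\frac{1-(1-q)\theta}{q}\Big)^{-q/(1-q)}\quad(q<1),\qquad\psi(\theta)=e^{\theta-1}\quad(q=1).
\]
Here $\psi$ is itself of the form $\int e^{\theta w}\rho_0(dw)$, where $\rho_0$ is a multiple of a gamma distribution or a point mass. Expanding the exponential gives \eqref{counting} for every $\gamma>0$. The resulting compound Poisson distributions are the familiar ones with a power variance function \cite{BE}.

If $\alpha=0<\beta$, then $f'(0+)$ is finite and $f$ is not a counting generator. This is the obstruction noted in \cite{Cha}.

If $\alpha<0<\beta$, then $\theta_+=\infty$. Suppose that \eqref{counting} holds. Its right side $Z(\theta)$ is then entire, and $\psi'$ extends to the meromorphic function $m=Z'/(\gamma Z)$. For real $\theta$,
\[
H(\ln m(\theta))=\theta,\qquad\text{where}\quad H(t)=f'(e^t)=\frac{(1+\beta)e^{\beta t}-(1+\alpha)e^{\alpha t}}{\beta-\alpha}.
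\]
This identity extends to the largest open disc around $0$ in which $m$ has no zeros or poles. On approaching a zero or pole on the boundary we would have $|\mathrm{Re}\ln m|\to\infty$, hence $|H(\ln m)|\to\infty$, while $\theta$ stays bounded. So the disc is the whole plane. Then $\ln m$ is entire and injective, hence affine. This makes $H$ affine, which it is not.

Combined with Theorem \ref{main}, these observations give:

\begin{theorem}\label{entropies}
For a generator $f$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] some $f$-law is the occupation law of an unfrozen system;
\item[\rm(ii)] every $f$-law is the occupation law of an unfrozen system;
\item[\rm(iii)] $f$ is a counting generator.
\end{itemize}
The generator $f_{\alpha,\beta}$ has these properties if and only if $\beta=0$, that is, if and only if it is a Tsallis generator with $0<q\leq1$.
\end{theorem}

Within the family \eqref{family}, occurrence in an unfrozen system thus forces factorization. Outside the family it does not, as the Bose entropy shows. If mean energy is computed with escort probabilities, the order $q$ is replaced by $2-q$ in the shape of the $MaxEnt$ distribution, cf.\ \cite{FMP}. Independently of conventions, for $A,k>0$ the power tail $(A+\e)^{-k}$ occurs in unfrozen systems and the cut-off law $(A-\e)_+^k$ does not.

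For a counting generator the whole triple \eqref{triple} has an operational meaning. Let $P$ and $Q$ be strictly positive distributions over a finite alphabet. Give each letter $N$ cells, and weigh the fillings of all the cells by the product of copies of the measure $\rho$ in \eqref{counting}. Nature fills the cells so that the total content of letter $i$ is within $\delta N$ of $\gamma Np_i$. Let $\Omega(P)$ be the total weight of these fillings, and let Nature draw one of them in proportion to its weight.

The physicist may inspect only $N$ cells in all, up to rounding. He selects $\lceil Nq_i\rceil$ cells of letter $i$ in advance, and he wins if all the other cells are empty. Let $\Omega(P,Q)$ be the weight of the fillings with which he wins. His probability of winning this \textit{covering game} is $\Omega(P,Q)/\Omega(P)$.

The weights are found by Cram\'er's tilting argument. Since $\rho(\{0\})=1$, empty cells contribute a factor $1$. With $\theta_i=f'(p_i/q_i)$, the probability measure $e^{\theta_iw-\gamma\psi(\theta_i)}\rho(dw)$ has mean $\gamma p_i/q_i$. By the law of large numbers, letter $i$ contributes to $\ln\Omega(P,Q)$ the amount
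\[
\gamma N\big(q_i\psi(\theta_i)-\theta_ip_i\big)+O(\delta N)+o(N)=-\gamma Nq_if(p_i/q_i)+O(\delta N)+o(N).
\]
The same calculation with $1$ in place of $q_i$ gives $\Omega(P)$. We arrive at:

\begin{theorem}\label{game}
Let $f$ be a counting generator, and let $P,Q$ be strictly positive distributions over a finite alphabet. As first $N\to\infty$ and then $\delta\to0$,
\[
\frac{\ln\Omega(P)}{\gamma N}\to S(P),\qquad-\frac{\ln\Omega(P,Q)}{\gamma N}\to D(P\Vert Q),\qquad-\frac{\ln\Pr(\text{the physicist wins})}{\gamma N}\to\Phi(P\Vert Q).
\]
\end{theorem}

\section{Escorting}

The escort distribution can be observed in any system where the content is concentrated in a small fraction of the cells. Call a system \textit{dilute} if $\frac1n\sum_j\delta_{nx_j}$ converges in probability to $\delta_0$. A dilute system is not frozen.

Every $f_q$-law $g$ with $0<q\leq1$ occurs in a dilute system. Indeed, $g$ is completely monotone and integrable at infinity, so \eqref{Lam} gives a representation \eqref{ideal} for every $a>0$. By \eqref{local},
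\[
\E[e^{-tY/a}\mid\e]\geq\exp\Big(-a\int_\e^\infty g\Big)\to1\qquad\text{as }a\to0 .
\]
It suffices to let $a\to0$ slowly in the construction of Section \ref{exchange}.

To say which cells are occupied, we must disregard negligible contents. Order the cells by decreasing content, breaking ties by any rule. For $0<\delta<1$ let $K_\delta$ be the shortest initial segment with total content at least $1-\delta$. Let $O_{n,\delta}$ be the empirical distribution of the levels in $K_\delta$, each cell counted once whatever its content. We shall find its limit in terms of the function
\[
\Pi(x)=xf'(x)-f(x),
\]
which satisfies $\Pi(\psi'(\theta))=\psi(\theta)$.

Consider any dilute system whose occupation law $g$ is an $f$-law. By Theorem \ref{entropies}, $f$ is a counting generator. So \eqref{flaw} defines $g$ as a non-constant analytic function on $(0,\infty)$. Take a subsequential limit as in Section \ref{exchange}. Diluteness gives $v=c\,nX'\to0$ in probability. Hence $L_\e=\delta_0$, and $c=0$ by \eqref{bias}. Thus $\omega$ is not frozen, and \eqref{ratio} reads
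\begin{equation}\label{laplace}
\int e^{-h\kappa w}\,\Gamma_\e(dw)=g(\e+h).
\end{equation}
For almost every $\e$ this holds for all $h>0$, by analyticity. In particular, the distribution of $(\kappa w,\e)$ under $\Gamma$ is determined by $g$ and $\lambda$. It depends neither on $\omega$ nor on the subsequence.

Integration of \eqref{laplace} over $h>0$ gives
\begin{equation}\label{number}
\int\frac{\Gamma_\e(dw)}{\kappa w}=T\psi\Big(\frac{\mu-\e}{T}\Big)=T\,\Pi(g(\e)).
\end{equation}
This quantity is at most $g(\e)+\int_1^\infty g$, so it is $\lambda$-integrable. Hence $\Gamma(w=0)=0$, and $(\kappa w)^{-1}\Gamma$ is a finite measure.

Let $\Gamma_n^\delta$ be the part of $\Gamma_n$ which comes from the cells in $K_\delta$. The measure $w^{-1}\Gamma_n^\delta$ gives the same mass $1/b$ to each of these cells. So $O_{n,\delta}$ is its normalized second marginal. By passing to a further subsequence and using Skorokhod's representation, we may assume that $(\Gamma_n,\Gamma_n^\delta)\to(\Gamma,\Gamma^\delta)$ almost surely. Here $\Gamma^\delta\leq\Gamma$, and $\Gamma^\delta$ has mass $1-\delta$ because $\max_jx_j\to0$.

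Choose $t>0$ with $\Gamma(w\leq t)<\delta$. For large $n$ the cells with $bx_j>t$ carry more than $1-\delta$, so $\Gamma_n^\delta$ lives on $\{w>t\}$. It follows that $w^{-1}\Gamma_n^\delta\to w^{-1}\Gamma^\delta$ weakly. Finally, the mass of $(\kappa w)^{-1}(\Gamma-\Gamma^\delta)$ is at most
\[
\sqrt\delta+\int_{\{\kappa w<\sqrt\delta\}}\frac{d\Gamma}{\kappa w}.
\]
This bound depends only on $g$, $\lambda$ and $\delta$, and it tends to $0$ with $\delta$. In view of \eqref{number}, and since $\Pi(x)=x^q$ for $f=f_q$, we have shown:

\begin{theorem}\label{escort}
In every dilute system whose occupation law $g$ is an $f$-law,
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \E\,\mathrm{dist}\Big(O_{n,\delta}\,,\ \frac{\Pi(g)\lambda}{\int\Pi(g)\,d\lambda}\Big)=0,
\]
where $\mathrm{dist}$ is the L\'evy--Prokhorov distance. For $f=f_q$ with $0<q\leq1$ such systems exist, and the limit is the escort distribution $g^q\lambda/\int g^q\,d\lambda$.
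\end{theorem}

So $g$ is found by sampling the conserved quantity, and its escort by sampling the cells which carry it. For $q<1$, \eqref{laplace} also shows that in the limit the content $\kappa w$ of the cell found in the first way has, at each level, a gamma distribution of shape $1/(1-q)$. Gamma mixtures of exponentials are the usual assumption behind Tsallis statistics in \cite{WW,BC}. In a dilute system they are a consequence of it.

The function $\Pi$ also explains the link between factorization and escorting suggested in \cite{Top06}. The summands of $\Phi$ can be written
\[
q_if(p_i/q_i)-f(p_i)=\int_{q_i}^1\Pi(p_i/t)\,dt .
\]
They factorize exactly when $\Pi(p/t)$ is a function of $p$ times a function of $t$. As $\Pi(1)=1$, the escort function is then $\xi=\Pi$, the function which counts occupied cells in Theorem \ref{escort}.

\section{Quantum cells}

If the interaction does not commute with the cell contents, we have no reason to expect (P) for the measured contents. For Gibbs states another argument is available.

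For each $n$ consider a finite-dimensional Hilbert space with a unitary representation of the permutations of the cells. Let $X_1,\dots,X_n$ be commuting positive semidefinite operators with sum $1$, which the representation permutes accordingly. Let $W$ be any self-adjoint operator commuting with the representation. A fixed number of bosons or fermions in $n$ modes, with $X_j$ the fraction in mode $j$, is an example. For $\mathbf e\in\mathbb R^n$ put
\begin{equation}\label{quantum}
\varrho(\mathbf e)=\frac1{Z(\mathbf e)}\exp\Big(-W-B\sum_je_jX_j\Big),\qquad0<B\leq Cn,
\end{equation}
where $Z(\mathbf e)$ normalizes the trace and $C$ does not depend on $n$. As the mean content of a cell is $1/n$, the bound on $B$ keeps the temperature away from zero. Let $\mathbf e^*=(\e_1,\dots,\e_n)$, with $\lambda_n\to\lambda$ as before. Assume that the result $x$ of a joint measurement of the $X_j$ in the state $\varrho(\mathbf e^*)$ satisfies (L).

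The mean contents are $m_j(\mathbf e)=-B^{-1}\partial_j\ln Z(\mathbf e)$. The function $\ln Z$ is symmetric and convex. Comparing its gradients at $\mathbf e$ and at $\mathbf e$ with two coordinates exchanged, we find
\begin{equation}\label{order}
e_j<e_k\quad\Longrightarrow\quad m_j(\mathbf e)\geq m_k(\mathbf e).
\end{equation}
In particular $g$ may be taken non-increasing. Pass to a subsequence along which $B/n\to c$.

Fix $\e_0\in(0,1)$ and choose a cell $j=j(n)$ with $\e_j\to\e_0$. A positive fraction of the cells have lower levels, and the mean contents add up to $1$. So \eqref{order} shows that $nm_j(\mathbf e^*)$ is bounded. For $\e_0<t<1$, let $\mathbf e^t$ be $\mathbf e^*$ with the level of this one cell raised to $t$. The sum of the two relative entropies between $\varrho(\mathbf e^*)$ and $\varrho(\mathbf e^t)$ is, for large $n$,
\[
B(t-\e_j)\big(m_j(\mathbf e^*)-m_j(\mathbf e^t)\big)\leq Bm_j(\mathbf e^*)\leq C'
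\]
with a constant $C'$. Relative entropy does not increase under measurement \cite{Lin}. An event of probability $p$ in the state $\varrho(\mathbf e^*)$ therefore has probability at most $(C'+\ln2)/\ln(1/p)$ in the state $\varrho(\mathbf e^t)$. So (L) holds, with the same $g$, in the latter state.

Let $d>0$ be small. By \eqref{order}, $nm_j(\mathbf e^t)$ lies between the averages of $nm_k(\mathbf e^t)$ over the cells with $\e_k\in(t,t+d)$ and over those with $\e_k\in(t-d,t)$. By (L) and bounded convergence, these averages tend to the $\lambda$-averages of $g$ over the two intervals. Hence $nm_j(\mathbf e^t)\to g(t)$ at every point of continuity $t\in(\e_0,1)$.

We now use Stahl's theorem \cite{Sta}, formerly the Bessis--Moussa--Villani conjecture. It states that for a Hermitian matrix $A_0$ and a positive semidefinite matrix $A_1$, the function $h\mapsto\mathrm{tr}\exp(A_0-hA_1)$, $h\geq0$, is the Laplace transform of a positive measure on $[0,\infty)$. Thus
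\[
\frac{Z(\mathbf e^t)}{Z(\mathbf e^*)}=\int e^{-(t-\e_j)w}L^0_n(dw)
\]
for a probability measure $L^0_n$ with mean $Bm_j(\mathbf e^*)\leq C'$. The measure $\Gamma^0_n=(n/B)\,wL^0_n$ has the bounded mass $nm_j(\mathbf e^*)$, and
\[
nm_j(\mathbf e^t)=\frac{\int e^{-(t-\e_j)w}\,\Gamma^0_n(dw)}{\int e^{-(t-\e_j)w}L^0_n(dw)} .
\]
Along a further subsequence $L^0_n\to L^0$ weakly and $\Gamma^0_n\to\Gamma^0$ vaguely on $[0,\infty)$, with $wL^0=c\Gamma^0$. For $t>\e_0$ both integrals converge. So $g$ has property (I), and we conclude:

\begin{theorem}\label{qthm}
If the measured cell contents in the finite-dimensional Gibbs states $\varrho(\mathbf e^*)$ of \eqref{quantum}, with $W$ permutation invariant and $B=O(n)$, satisfy {\rm(L)}, then the occupation law is ideal. In particular, it can be an $f$-law only for a counting generator $f$.
\end{theorem}

\section{Conclusions}

For unfrozen systems satisfying (P), (E) and (L), neither interactions nor the choice of ensemble produce occupation laws beyond those of independent cells. The entropy measures which such systems obey are those with a counting generator. In the two-parameter family this selects the Tsallis entropies with $0<q\leq1$ and excludes all the others, Kaniadakis entropy among them. Complexity is then the exponent of a covering game, and in dilute systems escorting is the passage from the conserved quantity to the cells which carry it.

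The assumptions mark the limits of these conclusions. We have not treated discrete spectra, short-range interactions which violate (E), or non-passive states such as may result from incomplete relaxation. In frozen systems every non-increasing law can occur. If a Kaniadakis law or a cut-off Tsallis law is found as the limiting occupation of a continuous band in a classical model, then Theorem \ref{entropies} shows that the cells are frozen or that (P) or (E) fails.

\end{document}
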